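\documentclass[12pt]{iopart}
\usepackage{iopams}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\order}{{\cal O}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\rate}{\tilde{\eta}}
\newcommand{\good}{{\cal G}}
\newcommand{\hxi}{\hat{\xi}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\em Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title[Crashes in the On-Line Minority Game]{Crashes and Slow Self-Averaging in the Transient of the Tabula Rasa On-Line Minority Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the largest bids in the early transient of the on-line minority game with $N$ agents and $\alpha N$ random information patterns, started from zero scores, with multiplicative decision noise or none. Call a round a crash if the majority exceeds the minority by a fixed small fraction of $N$. For every $\alpha>0$ we prove that a crash occurs within the first $\alpha N/(\log N)^{16}$ rounds with probability $\exp[-(2+o(1))\sqrt{I\log N}]$, where $I>0$ is explicit. In a typical run the largest excess during these rounds is $N\exp[-(1+o(1))\sqrt{I\log N}]$. We deduce that at all sufficiently small macroscopic times every absolute moment of the re-scaled bid beyond the second diverges with $N$. At these times neither the higher even terms of the single-trader Kramers-Moyal expansion nor the variance of the measured volatility decay as a power of $N$. For this start, the dynamical solution of Coolen and Heimel can therefore be given neither finite limits for higher bid moments nor a power-law bound on its mean-square error.
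\end{abstract}

\section{Introduction}

In the Minority Game (MG) \cite{CZ} each of $N$ agents repeatedly chooses one of two sides, and those on the less crowded side win. An agent owns two fixed random look-up tables, which turn public information into a choice, and plays the one that has scored best so far. In the version of \cite{Cavagna} the information is drawn at random from $p=\alpha N$ patterns. The central observable is the total bid $A$, the difference between the sizes of the two sides divided by $\sqrt N$. Its second moment is the volatility.

The stationary state was analysed with replicas in \cite{CMZ}, descriptions of Fokker-Planck type were proposed in \cite{GMS,MC}, and a batch version was solved with generating functionals in \cite{HC}. Coolen and Heimel \cite{CH} then treated the on-line game, in which scores are updated after every round, and obtained closed dynamical equations for $N\to\infty$ (see also \cite{Book}). These involve only two moments of the Poisson variables that count the presentations of a pattern, which explains the success of the Fokker-Planck truncation. In \cite{CH} the term of order $r$ in the Kramers-Moyal expansion for a single trader is estimated as $\order(N^{1-r/2})$, and the non-Gaussian fluctuations are described as weak. This fits the general view that fat tails require ingredients which the basic MG lacks \cite{GMZ}. One would thus expect that the solution extends to higher moments of the bid, and that it is accurate up to powers of $1/N$.

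In this paper we prove that both expectations fail for the standard {\em tabula rasa} start, in which all scores vanish. We allow multiplicative decision noise, described by $\lambda\in(0,1]$, where $\lambda=1$ is the noise-free game. Put
\be
\theta=\frac{\lambda^2}{\lambda^2+\pi\alpha},\qquad I=\theta-1-\log\theta>0 .
\label{eq:I}
\ee
We show that, for $0<\rho<\lambda/2$, a bid with $|A|\geq\rho\sqrt N$ occurs within the first $p/(\log N)^{16}$ rounds with probability
\be
\varpi_N=\exp\left[-(2+o(1))\sqrt{I\log N}\,\right].
\label{eq:varpi}
\ee
We also find the tail of the large bids and the largest bid of a typical run in this period (Theorem \ref{th:main}). For small macroscopic times we then show (Theorem \ref{th:macro}) that (i) $\E|A|^r=N^{r/2-1-o(1)}$ for each $r>2$, the fastest growth that a bounded volatility permits, (ii) each even Kramers-Moyal coefficient of order $r\geq4$ is on average at least $\varpi_N$, and (iii) the measured volatility and the mean square score have variance at least $\varpi_N$. All this holds for every $\alpha$, including the ergodic regime.

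The mechanism is a cascade. After $\ell\ll N$ rounds the scores are small, so a small kick reverses many decisions. When a pattern returns, its earlier bid comes back with the opposite sign, amplified by about $\sqrt{\theta p/\ell}$. Of order $\sqrt{\log N}$ well-placed returns produce a crash. To prove this we must follow one exceptional pattern through a discontinuous dynamics with quenched disorder. Section 3 provides the tool for this, and section 4 determines the amplification self-consistently.

\section{Definitions}

\subsection{The Game}

Let $N$ be odd and $p=\lfloor\alpha N\rfloor$. The table entries $R_{ia}^\mu$ ($i\leq N$, $a=1,2$, $\mu\leq p$) are independent fair signs. We put $\xi_i^\mu=\frac12(R_{i1}^\mu-R_{i2}^\mu)$, $\omega_i^\mu=\frac12(R_{i1}^\mu+R_{i2}^\mu)$ and $\Omega^\mu=N^{-1/2}\sum_i\omega_i^\mu$. The patterns $\mu(0),\mu(1),\ldots$ are independent and uniform. The decision noise consists of independent signs $\epsilon_i(\ell)$ with mean $\lambda\in(0,1]$. Tables, patterns and noise are mutually independent. With $s_i(\ell)=\sgn[q_i(\ell)]$, $\sgn[0]=1$ and a learning rate $\rate>0$, the process is
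\begin{eqnarray}
A(\ell)&=&\Omega^{\mu(\ell)}+\frac1{\sqrt N}\sum_i\xi_i^{\mu(\ell)}\epsilon_i(\ell)s_i(\ell),
\label{eq:bid}\\
q_i(\ell+1)&=&q_i(\ell)-\frac{\rate}{\sqrt N}\,\xi_i^{\mu(\ell)}A(\ell),\qquad q_i(0)=0 .
\label{eq:update}
\end{eqnarray}
This is the model of \cite{CH} with multiplicative noise, where round $\ell$ corresponds to the macroscopic time $t=\rate\ell/2p$. Note that $\sqrt NA(\ell)$ is an integer with $N+1$ possible values.

\subsection{Pattern Variables and Conventions}

We fix $\alpha$, $\lambda$, $\rate$ and $\rho\in(0,\lambda/2)$, and take $N$ large. Positive constants $c,C$ depend only on fixed parameters and may change from line to line. An event is {\em overwhelming} if its complement has probability $\order(N^{-k})$ for every $k$. We abbreviate
\[
\fl L=\log N,\qquad \delta=1/L,\qquad n=\lfloor pL^{-16}\rfloor,\qquad \ell_0=\lceil p\exp(-L^{2/3})\rceil,\qquad u_\ell=\log(p/\ell).
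\]
With sums running over the rounds $m<\ell$ in which $\mu(m)=\mu$, we define
\[
W_\mu(\ell)=\sum_mA(m),\qquad V_\mu(\ell)=\delta+\sum_m|A(m)|,
\]
and $S(\ell)=\sum_\mu W_\mu(\ell)^2$. Thus $q_i=-\rate N^{-1/2}\sum_\mu\xi_i^\mu W_\mu$.

Unless we say otherwise, `the past' consists of the earlier patterns, the earlier noise, and the table entries of the patterns already presented. Given the past, the first bid of a new pattern is $N^{-1/2}$ times a sum of $N$ independent fair signs. This remains true if we also condition on the whole pattern sequence.

\subsection{Elementary Bounds}

An $N\times p$ matrix with independent centred entries bounded by 1 has operator norm at most $C(\sqrt N+\sqrt p+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.4.5]{Vershynin}. Hence $\Lambda=2(\|\xi\|^2+\|\omega\|^2)/N$ has bounded mean, and $\Lambda\leq C$ is overwhelming. Whatever the scores and the noise, the squares of the $p$ bids that could be made in a round add up to at most $N\Lambda$.

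Condition on all tables and on the play before a stopping time $\sigma$. In each later round $|W(\ell)-W(\sigma)|^2$ grows in conditional mean by at most $(|W(\ell)-W(\sigma)|^2+2N\Lambda)/p$. Its conditional expectation therefore obeys
\be
\E\left[|W(\ell)-W(\sigma)|^2\right]\leq C\Lambda(\ell-\sigma)\qquad(\sigma\leq\ell\leq p).
\label{eq:displacement}
\ee
Without conditioning we obtain
\be
\E A(\ell)^2\leq C,\qquad \E S(\ell)\leq C\ell\qquad(\ell\leq p).
\label{eq:second}
\ee

Call a round $m<n$ {\em single} if its pattern occurs in no other round before $n$. Call an interval $J$ of rounds {\em rich} if, for all $|v|\leq\pi$,
\be
\fl \sum_{m\in J\ {\rm single}}A(m)^2\leq2|J|,\qquad
\prod_{m\in J\ {\rm single}}\cos^2\Big(\frac{v\sqrt NA(m)}2\Big)\leq e^{-c_0|J|\min(Nv^2,1)} .
\label{eq:rich}
\ee
Here $c_0>0$ is a small absolute constant. The product will arise because $\xi_i^\mu$ has the characteristic function $\cos^2(v/2)$.

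\begin{lemma}\label{lem:typical}
The following event is overwhelming. No pattern occurs more than $L$ times before round $n$. All first bids and all $\Omega^\mu$ have modulus at most $L$. Every column $\xi^\mu$ has at least $N/3$ non-zero entries. Every interval $J\subset[0,n)$ with $|J|\geq L^2$ is rich.
\end{lemma}

\begin{pf}
The first claim fails with probability at most $p(n/p)^L$. The second and third follow from Hoeffding's inequality.

For the last claim, reveal the patterns outside $J$ and then those inside, one by one. Each of the latter repeats a revealed pattern with conditional probability at most $n/p$, and each repeat spoils at most two rounds of $J$. So at least half of $J$ is single, except with probability $2^{|J|}(n/p)^{|J|/4}$. Given the pattern sequence, the bids in single rounds are independent normalised sums of fair signs, and Bernstein's inequality gives the first part of (\ref{eq:rich}).

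For the second part use $\cos^2\leq\exp(-\sin^2)$. If $N^{-1/2}\leq|v|\leq\pi$, then $\E\sin^2(v\sqrt NA/2)=\frac12(1-\cos^Nv)\geq c$, since $N$ is odd. We apply Hoeffding's inequality on a grid of mesh $N^{-2}$, which suffices because each term is $N$-Lipschitz in $v$. If $|v|\leq N^{-1/2}$, we use that a positive fraction of these bids have $\frac12\leq|A|\leq1$. Each estimate fails with probability at most $e^{-cL^2}$, and there are polynomially many of them.
\end{pf}

\section{The Response of the Bid to a Single Pattern}

\subsection{The Mean-Field Bid}

Let $\zeta$ be an auxiliary independent copy of a row $(\xi_i^1,\ldots,\xi_i^p)$, and put $X_\mu=\sum_{\nu\neq\mu}\zeta_\nu W_\nu$. If $W$ were independent of the tables, the mean bid for pattern $\mu$ would be
\be
\fl F_\mu(W)=\lambda\sqrt N\,\E_\zeta\big[\zeta_\mu\sgn[-\zeta\cdot W]\big]
=-\frac{\lambda\sqrt N}2\,\sgn[W_\mu]\;\Pb_\zeta\big(-|W_\mu|<X_\mu\leq|W_\mu|\big).
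\label{eq:F}
\ee
We show that this expression predicts every individual bid.

\begin{proposition}\label{prop:response}
It is overwhelming that for all $\ell<n$, with $\mu=\mu(\ell)$,
\be
|A(\ell)-F_\mu(W(\ell))|\leq\min\big\{L^6V_\mu(\ell),\ \sqrt N/L\big\}.
\label{eq:response}
\ee
\end{proposition}

A union bound over all bid histories gives only the second entry of the minimum. For the first we use that, once a time window has ended, the scores remember it only through their total increments. These reveal little about the column $\xi^\mu$, because the single rounds mask it. The information revealed decreases with the length of the window at just the rate needed to pay for a union bound over the bids inside it.

\subsection{Masking of a Column}

In this subsection and the next we fix a pattern sequence with multiplicities at most $L$, and a round $\ell<n$ whose pattern $\mu$ has occurred before, in rounds $m_1,\ldots,m_j$. Let $d_*$ be the least integer with $2^{d_*}\geq\ell$, and define
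\[
B_d=\{0\leq m<\ell:\ \min_k|m-m_k|<2^d\},\qquad d=0,\ldots,d_* .
\]
Then $|B_d|\leq2^{d+1}L$, each maximal interval of $B_d$ has at least $2^{d-1}$ rounds, and $B_{d_*}=[0,\ell)$. Call a round {\em free} if it is single or is one of the $m_k$.

Let $a=(a_m)_{m\in B_d}$ be a {\em deterministic} list of possible bid values. For each maximal interval $J$ of $B_d$ put $Y_i^J=\sum_{m\in J\ {\rm free}}a_m\xi_i^{\mu(m)}$, and define
\[
\hxi_i^d(a)=\E\big[\xi_i^\mu\,\big|\,(Y_i^J)_J\big],\qquad \Gamma(a)=\sum_{k=1}^j(1+|a_{m_k}|).
\]
We call $a$ rich if (\ref{eq:rich}) holds, with $a$ in place of $A$, on all intervals of at least $L^2$ rounds inside $B_d$. We use the sub-Gaussian norm $\|X\|_{\psi_2}=\inf\{t>0:\E e^{X^2/t^2}\leq2\}$, which conditional expectations do not increase.

\begin{lemma}\label{lem:mask}
If $a$ is rich, then $\|\hxi_i^d(a)\|_{\psi_2}\leq CL\,2^{-d/2}\,\Gamma(a)$.
\end{lemma}

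\begin{pf}
Put $M_0=\lfloor2^{d-2}/\lceil L^2\rceil\rfloor$. If $M_0=0$, the claim follows from $|\hxi_i^d|\leq1$. Otherwise select in each maximal interval $2M_0$ disjoint blocks of $\lceil L^2\rceil$ consecutive rounds.

Let $P$ be the law of the integer $\sqrt N\sum_m a_m\xi_i^{\mu(m)}$, summed over the single rounds of one block. By (\ref{eq:rich}) its variance is at most $CL^2N$. For an integer $1\leq w\leq\sqrt N$, Fourier inversion and (\ref{eq:rich}) give $|P(y)-P(y+w)|\leq Cw/(L^2N)$ for all $y$. We sum this over $|y|\leq L^{3/2}\sqrt N$ and use Chebyshev's inequality outside. It follows that $P_*(y)=\min\{P(y),P(y+w)\}$ has total mass at least $\frac12$. Since $P(y)\geq\frac12[P_*(y)+P_*(y-w)]$, the block sum has the law of
\be
U+w\chi\kappa,
\label{eq:bernoulli}
\ee
where $\chi\in\{0,1\}$ has mean at least $\frac12$, and $\kappa\in\{0,1\}$ is a fair bit independent of $(U,\chi)$. This is the Bernoulli part decomposition of \cite{DM}.

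The coefficient of $\xi_i^\mu$ in $\sqrt NY_i^J$ is an integer. Write it as $kw_1+w_2$, with $w_1=\lfloor\sqrt N\rfloor$ and $1\leq w_2\leq w_1$. The numbers $|k|+1$ of the various intervals $J$ add up to at most $C\Gamma(a)$. In $J$ we apply (\ref{eq:bernoulli}) with $w=w_1$ to $M_0$ of the blocks, and with $w=w_2$ to the others.

Now reveal all $U$, all $\chi$, and the contributions of the single rounds outside the blocks. For each $J$ reveal also the two numbers
\[
{\cal B}_1+k\xi_i^\mu,\qquad {\cal B}_2+\xi_i^\mu,
\]
where ${\cal B}_1$ and ${\cal B}_2$ are the sums of $\chi\kappa$ over the two groups of blocks. These data determine all $Y_i^J$, so it suffices to bound the posterior mean of $\xi_i^\mu$ given them.

Given the $\chi$, the variables ${\cal B}$ are independent and binomial. Consider one observation ${\cal B}+k\xi_i^\mu$ with ${\cal B}\sim{\rm Bin}(M,\frac12)$. Let $O$ be the oscillation of its log-likelihood over the three candidate values of $\xi_i^\mu$. For $M\geq1$,
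\[
\min\{1,O\}\leq C\min\Big\{1,\frac{|k|(|{\cal B}-M/2|+|k|)}M\Big\}.
\]
This follows from the ratio of consecutive binomial coefficients when $|{\cal B}-M/2|+2|k|\leq M/4$, and is trivial otherwise. Given $M$, the right-hand side has norm at most $C|k|/\sqrt M$. The event $M<M_0/4$ has probability at most $e^{-M_0/8}$, so its indicator has norm at most $C/\sqrt{M_0}$. Hence $\|\min\{1,O\}\|_{\psi_2}\leq C(|k|+1)/\sqrt{M_0}$.

The prior mean is zero and the likelihood factorises. The modulus of the posterior mean is therefore at most $C\sum\min\{1,O\}$, summed over all observations. The triangle inequality completes the proof.
\end{pf}

\subsection{Summation over Time Scales}

We now prove Proposition \ref{prop:response}. First presentations are covered by Lemma \ref{lem:typical}. In (\ref{eq:bid}), the term $\Omega^\mu$ and the error made in replacing $\epsilon_i(\ell)$ by $\lambda$ are overwhelmingly at most $L$ each. It remains to compare $N^{-1/2}\sum_is_i(\ell)\xi_i^\mu$ with $F_\mu/\lambda$.

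Fix $d$ and a rich list $a$ on $B_d$. Define the {\em forced game} by using $a_m$ in (\ref{eq:update}) for $m\in B_d$, and computing the bid from (\ref{eq:bid}) in all other rounds. Let $s_i^a$ be its signs at round $\ell$. If the true bids on $B_d$ equal $a$, then $s^a=s(\ell)$.

Let ${\cal A}$ be the $\sigma$-field generated by all $Y_i^J$ at scale $d$, by the noise, and by the table entries of all patterns that occur in no free round of $B_d$. The score at a round outside $B_d$ involves only complete maximal intervals of $B_d$. By induction over these rounds, $s^a$ is ${\cal A}$-measurable.

Put $\hxi_i^{-1}=\xi_i^\mu$ and $D_i=\hxi_i^{d-1}-\hxi_i^d$, where $\hxi_i^{d-1}$ uses the restriction of $a$ to $B_{d-1}$. For $d\geq1$, the sums at scale $d$ are functions of the sums at scale $d-1$ and of entries independent of those sums and of $\xi_i^\mu$. So $\E[D_i|{\cal A}]=0$ by the tower property, and for $d=0$ this holds by definition. Given ${\cal A}$, the $D_i$ are independent, and the law of $D_i$ depends only on $(Y_i^J)_J$. Using $e^x-x\leq e^{|x|}-|x|$, the independence of the rows and Lemma \ref{lem:mask}, we find for all real $t$
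\[
\fl \E\exp\Big(t\sum_is_i^aD_i\Big)\leq\prod_i\E\big[e^{|tD_i|}-|tD_i|\big]\leq\exp\big(CNt^2L^22^{-d}\Gamma(a)^2\big).
\]
Consequently
\be
\Big|\frac1{\sqrt N}\sum_is_i^aD_i\Big|\leq CL^2\Gamma(a),
\label{eq:onescale}
\ee
except with probability $2\exp(-4\cdot2^dL^2)$. There are at most $(N+1)^{|B_d|}\leq\exp(3\cdot2^dL^2)$ lists, so it is overwhelming that (\ref{eq:onescale}) holds for all rich ones.

At $d=d_*$ all bids are forced. The variables $s_i^a\hxi_i^{d_*}$ are then independent and identically distributed, with mean $\E[s_i^a\xi_i^\mu]=F_\mu/(\lambda\sqrt N)$, where $F_\mu$ is evaluated at the forced $W$. Lemma \ref{lem:mask} and the same union bound give (\ref{eq:onescale}) for their centred sum.

The true bids are rich by Lemma \ref{lem:typical}. We insert them and add the $\order(L)$ estimates, which telescope. The total error is at most $CL^3\Gamma\leq CL^5V_\mu(\ell)$, since $\Gamma\leq L+V_\mu$ and $V_\mu\geq1/L$. This gives the first bound in (\ref{eq:response}).

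For the second, force all bids and apply Hoeffding's inequality directly to $N^{-1/2}\sum_is_i^a\xi_i^\mu$. The union over $(N+1)^\ell$ lists leaves an error $C\sqrt{nL}=o(\sqrt N/L)$. All failure probabilities are uniform in the pattern sequence, and a union over $\ell$ ends the proof.\hfill$\square$

\subsection{The Gain}

For $\ell_0\leq\ell<n$ we define the {\em gain} and two perturbations of it:
\[
\fl g_\ell=\min\big\{\lambda N\,\Pb_\zeta(\zeta\cdot W(\ell)=0),\ C_0e^{u_\ell/2}\big\},\qquad
\Delta_\ell=\delta e^{u_\ell/2},\qquad g_\ell^\pm=\max\{g_\ell\pm\Delta_\ell,0\}.
\]
They are determined by the past, and $\Delta_\ell\geq L^7$. We have
\be
\Pb_\zeta(\zeta\cdot W=0)=\int_{-\pi}^\pi\frac{dv}{2\pi}\prod_\nu\cos^2\Big(\frac{v\sqrt NW_\nu}2\Big).
\label{eq:fourier}
\ee
If $[0,\ell)$ is rich, this is at most $C/\sqrt{N\ell}$. We choose $C_0\geq1$ so large that $g_\ell$ then equals the first entry of its minimum.

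At round $\ell$, call a pattern {\em small} if $W_\mu^2\leq\delta^2\ell$, and {\em regular} if $V_\mu\leq2|W_\mu|$. A first bid of modulus at least $\delta$ makes a pattern regular.

\begin{lemma}\label{lem:step}
Assume the events of Lemma \ref{lem:typical} and Proposition \ref{prop:response}. Let $\mu$ return in round $\ell\in[\ell_0,n)$, and let primes denote values after this round.
\begin{itemize}
\item[(a)] If $\mu$ is small, then $V_\mu'\leq g_\ell^+V_\mu$.
\item[(b)] If $\mu$ is small and regular and $g_\ell^->0$, then $|W_\mu'|\geq g_\ell^-|W_\mu|$, and $\mu$ stays regular.
\item[(c)] If $\mu$ is regular, $u_\ell\geq L^{2/5}$ and $S\leq2L^4\ell$, then $|W_\mu'|\geq c\sqrt{N/S}\,|W_\mu|$, and $\mu$ stays regular.
\item[(d)] If $W_\mu^2>L^2(S-W_\mu^2)$, then $|A(\ell)|\geq\rho\sqrt N$.
\end{itemize}
\end{lemma}

\begin{pf}
The interval in (\ref{eq:F}) contains $2\sqrt N|W_\mu|$ points of the lattice $\mathbb{Z}/\sqrt N$. By Fourier inversion and (\ref{eq:rich}), the probability that $X_\mu$ equals any given one of them differs from (\ref{eq:fourier}) by at most
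\[
CNW_\mu^2\int_{-\pi}^\pi dv\,v^2e^{-c_0\ell\min(Nv^2,1)}\leq CNW_\mu^2(N\ell)^{-3/2}.
\]
For small $\mu$, this and (\ref{eq:response}) give $|A(\ell)+g_\ell W_\mu|\leq C\delta\Delta_\ell V_\mu$, which proves (a). In case (b) it gives $|W_\mu'|\geq\max\{g_\ell^-,3\}|W_\mu|$. Regularity is preserved whenever $|W_\mu|$ at least triples, because $V_\mu'\leq3|W_\mu|+|W_\mu'|$.

For (c) put $w=|W_\mu|\leq\sqrt S$. The characteristic function $\varphi$ of $X_\mu$ is non-negative and at least $1-v^2S/4$. The probability in (\ref{eq:F}) is therefore at least
\[
\fl \E_\zeta\max\Big\{1-\frac{|X_\mu|}w,0\Big\}=w\int_{-\infty}^{\infty}\frac{dv}{2\pi}\,\varphi(v)\Big(\frac{\sin(vw/2)}{vw/2}\Big)^2\geq\frac{cw}{\sqrt S},
\]
where we kept only $|v|\leq S^{-1/2}$. Since $\sqrt{N/S}\gg L^6$, claim (c) follows from the first bound in (\ref{eq:response}).

In case (d) the probability in (\ref{eq:F}) is at least $1-L^{-2}$ by Chebyshev's inequality, and we use the second bound in (\ref{eq:response}).
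\end{pf}

\section{Self-Consistency of the Gain}

A large gain produces large bids. These spread out the scores, which lowers the gain. We need this feedback in a form that holds overwhelmingly, since we shall study rare events. Put
\[
\gamma_\ell=g_\ell^2/p,\qquad\gamma_\ell^\pm=(g_\ell^\pm)^2/p,\qquad b=\lambda^2/(\pi\alpha),\qquad K=\lceil\log L\rceil .
\]
Then $\theta=b/(1+b)$, and always $\gamma_\ell\leq C/\ell$ and $\gamma_\ell^\pm=\gamma_\ell+\order(\delta/\ell)$.

Fix $m\geq\ell_0$. To a pattern that first occurs in round $m$ or later, with first bid $A$, we attach the two numbers
\[
z^+=(|A|+\delta)\,{\bf 1}[|A|\leq L],\qquad z^-=|A|\,{\bf 1}[\delta\leq|A|\leq L].
\]
At each of its first $K$ returns we multiply $z^\pm$ by the current $g^\pm$, and at the next return we set both to zero. Let $Q_m^\pm(\ell)$ be the sum of $(z^\pm)^2$ over these patterns at the start of round $\ell$. Deterministically,
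\be
z^-\leq z^+\leq2L\big(Ce^{L^{2/3}}\big)^K=N^{o(1)} .
\label{eq:zsmall}
\ee

\begin{proposition}\label{prop:gain}
There is a deterministic sequence $\theta_N\to\theta$ such that, overwhelmingly,
\be
\sum_{m\leq k<\ell}\gamma_k^+\leq\theta_N\log(\ell/m)+C\qquad\mbox{for all }\ell_0\leq m\leq\ell\leq n,
\label{eq:budget}
\ee
and $Q_m^+(\ell)\leq(1+b+o(1))\ell$ whenever in addition $\ell\leq Km$.
\end{proposition}

\begin{pf}
Fix $m$, drop it from the notation, and let $m\leq\ell\leq\min\{Km,n\}$. Let $\tilde Q$ be defined like $Q^+$, but with an extra factor 2 in $(z^+)^2$ for each return. By (\ref{eq:zsmall}) the increments of $Q^\pm$ and $\tilde Q$ are at most $N^{o(1)}$. By Azuma's inequality their martingale parts overwhelmingly stay below $N^{2/3}=o(m)$ in modulus.

The drift of $\tilde Q$ in round $k$ is at most $2+C\tilde Q/k$. Gronwall's inequality gives $Q^\pm\leq\tilde Q\leq CK^Cm$. In particular, the patterns with exactly $K$ returns carry at most $C2^{-K}K^Cm$ of $Q^\pm$. New patterns contribute $1+\order(\delta)$ to the drift of $Q^\pm$. This drift therefore equals
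\[
1+\gamma_kQ^\pm+\order\big(K^C(\delta+2^{-K})\big)=1+\gamma_kQ^\pm+\order(L^{-1/2}).
\]
Define $\bar Q_m=0$ and $\bar Q_{k+1}=\bar Q_k+1+\gamma_k\bar Q_k$. A second use of Gronwall's inequality gives
\be
Q^\pm(\ell)=\bar Q_\ell+o(m).
\label{eq:QQ}
\ee

Next take a pattern with $z^->0$. Induction over its returns, using (\ref{eq:zsmall}) and Lemma \ref{lem:step}(a,b), shows that $z^-\leq|W_\mu|\leq V_\mu\leq z^+$. In (\ref{eq:fourier}), for $|v|\leq N^{-3/5}$, we keep only the factors of these patterns and use $\cos^2x\leq e^{-x^2}$, valid for $|x|\leq\pi/2$. For larger $|v|$ we use (\ref{eq:rich}). This gives
\[
g_k\leq\lambda\sqrt{N/(\pi Q^-(k))}+e^{-\sqrt N}.
\]
With (\ref{eq:QQ}) we obtain $\gamma_k\bar Q_k\leq b+o(1)$. Hence $\ell-m\leq\bar Q_\ell\leq(1+b+o(1))\ell$, which proves the claim about $Q^+$. For $k\geq2m$ we also obtain
\[
\gamma_k\leq(\theta+o(1))\frac{1+\gamma_k\bar Q_k}{\bar Q_k}=(\theta+o(1))\log\frac{\bar Q_{k+1}}{\bar Q_k}.
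\]
The rounds $k<2m$ contribute at most $C$. Summation gives (\ref{eq:budget}) for $\ell\leq Km$, with errors uniform in $m$.

A general interval splits into at most $1+\log(\ell/m)/\log K$ such pieces. Since $\log K\to\infty$, the extra constants can be absorbed into $\theta_N$.
\end{pf}

From now on $\good$ is the intersection of the overwhelming events of Lemma \ref{lem:typical} and Propositions \ref{prop:response} and \ref{prop:gain}.

\section{The Largest Bids}

\subsection{The Tail and the Crash Probability}

Let $H(x)$ be the number of patterns that produce a bid of modulus at least $x$ before round $n=\lfloor p/(\log N)^{16}\rfloor$, and let $A_{\max}=\max_{\ell<n}|A(\ell)|$.

\begin{theorem}\label{th:main}
Consider the tabula rasa game (\ref{eq:bid},\ref{eq:update}) with $\alpha>0$, $\lambda\in(0,1]$ and $0<\rho<\lambda/2$. Let $I$ be given by (\ref{eq:I}), and let $N\to\infty$ through odd values.
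\begin{itemize}
\item[(i)] For each $\varepsilon>0$, uniformly for $N^\varepsilon\leq x\leq\rho\sqrt N$,
\[
\E H(x)=\frac N{x^2}\exp\Big[-2\sqrt{I\log x^2}+o(\sqrt{\log N})\Big].
\]
\item[(ii)] $\Pb(A_{\max}\geq\rho\sqrt N)=\exp[-(2+o(1))\sqrt{I\log N}]$.
\item[(iii)] $\log(A_{\max}/\sqrt N)/\sqrt{\log N}\to-\sqrt I$ in probability.
\end{itemize}
\end{theorem}

In the proof we write $y=\log x^2$ and $h=\log(1/\theta)$, so that $I=h-(1-\theta)$.

\subsection{Upper Bound}

We define a majorant $Z_\mu$. For a pattern that occurred before $\ell_0$, it starts at round $\ell_0$ with the value $V_\mu(\ell_0)$. For a pattern that first occurs in round $m\geq\ell_0$, it starts with the value $V_\mu(m+1)$. At each later return it is multiplied by $g^+\geq1$. A given pattern is presented with conditional probability $1/p$. So for $\beta\geq0$
\be
Z_\mu(\ell)^{2+2\beta}\exp\Big[-\frac1p\sum_{k<\ell}(g_k^+)^{2+2\beta}\Big]
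\label{eq:super}
\ee
is a supermartingale, where the sum begins when $Z_\mu$ starts.

On $\good$, Lemma \ref{lem:step}(a) gives $V_\mu\leq Z_\mu$ until $\mu$ returns without being small. At such a return $Z_\mu$ becomes at least $\Delta_\ell\delta\sqrt\ell=\delta^2\sqrt p$. For $x\leq\delta^2\sqrt p$, every pattern counted by $H(x)$ therefore has $Z_\mu(n)\geq x$. It suffices to treat these $x$, since $H$ is monotone and powers of $L$ do not affect (i).

Consider first the patterns that occurred before $\ell_0$. If the multiplicities up to $\ell_0$ are at most $L$, then Cauchy-Schwarz bounds the sum of their $V_\mu(\ell_0)^2$ by $(L+1)\sum_{k<\ell_0}(\delta^2+A(k)^2)$. By (\ref{eq:second}), (\ref{eq:budget}) and (\ref{eq:super}) with $\beta=0$, the sum over these patterns obeys
\be
\E\Big[{\bf 1}_\good\sum_\mu Z_\mu(\ell)^2\Big]\leq CL\,\ell_0\,(\ell/\ell_0)^{\theta_N}.
\label{eq:old}
\ee
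They contribute at most $Nx^{-2}\exp(-cL^{2/3})$ to $\E H(x)$, which is negligible. So is the contribution of the complement of $\good$.

Now let a pattern first occur in round $m\in[\ell_0,n)$. Put $u=u_m$ and $\beta=h/u$. Since $u\geq16\log L$, we have $\beta=o(1)$, and so $(g_k^+)^{2\beta}\leq(1+o(1))e^{\beta u_k}$. We write $e^{\beta u_k}=1+\int_0^{u_k}\beta e^{\beta v}dv$ and use (\ref{eq:budget}). On $\good$ this gives
\begin{eqnarray*}
\sum_{m\leq k<n}\gamma_k^+e^{\beta u_k}&\leq&\theta_Nu+C+\int_0^u\!dv\,\beta e^{\beta v}[\theta_N(u-v)+C]\\
&=&\theta_N\frac{e^{\beta u}-1}\beta+Ce^{\beta u}=(1+o(1))\frac{(1-\theta)u}h .
\end{eqnarray*}
On $\good$ the initial value of $Z$ is at most $2L$. By (\ref{eq:super}), the probability that $\good$ holds and that round $m$ starts a pattern with $Z(n)\geq x$ is at most
\[
\fl \frac{L^3}{x^2}\exp\Big[-\frac{hy}u+(1+o(1))\frac{(1-\theta)u}h\Big]
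=\frac{L^3}{x^2}\,\frac pm\exp\Big[-\frac{hy}u-(1-o(1))\frac{Iu}h\Big].
\]
The last exponent is at most $-(2-o(1))\sqrt{Iy}$, by the inequality of arithmetic and geometric means. Summation over $m$ proves the upper bound in (i).

\subsection{The Gain Seen by a Prescribed Pattern}

For the lower bound we prescribe the set $D\subset[0,n)$ of rounds in which pattern 1 occurs, and write $\Pb^D$ for the conditional law. In the other rounds the patterns are independent and uniform on $\{2,\ldots,p\}$. Put $\hat S=S-W_1^2$. The derivations of (\ref{eq:second}), (\ref{eq:super}) and (\ref{eq:old}) apply to the patterns $\mu\neq1$, with $p-1$ in place of $p$. In particular $\E^D\hat S(\ell)\leq C\ell$.

\begin{lemma}\label{lem:lln}
There is a sequence $\varepsilon_N\to0$ such that, for all $D$ and all $\ell<n$ with $u_\ell\leq L^{3/5}$, the following event has $\Pb^D$-probability at most $\varepsilon_N$: $\good$ holds, pattern 1 is small at round $\ell$, and $(g_\ell^-)^2<(1-\varepsilon_N)\theta e^{u_\ell}$.
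\end{lemma}

\begin{pf}
At round $k$ at most $\hat S(k)/(\delta^2k)$ patterns $\mu\neq1$ fail to be small. The probability that such a pattern is presented during $[\ell_0,n)$ is thus at most $CL^2n/p=o(1)$. Otherwise $|W_\mu|\leq Z_\mu$ on $\good$ for all $\mu\neq1$ that have occurred. Put $m=\lceil\ell/K\rceil$, and divide these patterns into three groups.

The first group consists of those that first occurred before round $m$. By (\ref{eq:budget},\ref{eq:super},\ref{eq:old}) they contribute to $\E^D[{\bf 1}_\good\sum_\mu Z_\mu(\ell)^2]$ at most
\[
CL\,\ell_0(\ell/\ell_0)^{\theta_N}+C\sum_{\ell_0\leq k<m}(\ell/k)^{\theta_N}=o(\ell).
\]
The second group consists of the later patterns with more than $K$ returns. We insert in (\ref{eq:super}), with $\beta=0$, a factor 2 for each return and a factor 2 in the exponent. This shows that they contribute at most $C2^{-K}K^C\ell=o(\ell)$. For the remaining patterns $Z_\mu=z^+\leq N^{o(1)}$ on $\good$, and their squares add up to at most $Q_m^+(\ell)$.

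By Markov's inequality and Proposition \ref{prop:gain}, the following therefore holds outside an event of probability $o(1)$. If $\good$ occurs and pattern 1 is small, then $S(\ell)\leq(1+b+o(1))\ell$ and $\max_\mu W_\mu(\ell)^2=o(\ell)$. The non-negative integrand in (\ref{eq:fourier}) is then at least $\exp[-(1+b+o(1))v^2N\ell/4]$ for $|v|\sqrt{N\ell}$ below a bound that tends to infinity sufficiently slowly. Hence
\[
g_\ell^2\geq(1-o(1))\frac{\lambda^2N}{\pi(1+b)\ell}=(1-o(1))\,\theta e^{u_\ell}.
\]
Since $\Delta_\ell^2=\delta^2e^{u_\ell}$, the same bound holds for $(g_\ell^-)^2$.
\end{pf}

\subsection{A Schedule That Produces a Large Bid}

Fix a small $\varepsilon'>0$ and put
\[
u_*=L^{2/5},\qquad\bar y=y-3L^{4/5},\qquad\beta=\sqrt{I/\bar y},\qquad U=h/\beta .
\]
Call $D$ {\em admissible} if it consists of the following three parts.
\begin{itemize}
\item One round with $U<u_\ell\leq U+1$.
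\item A set $D'$ of rounds with $u_*+1<u_\ell\leq U$, such that $|D'|\leq2/\beta$ and $|\sum_{\ell\in D'}u_\ell-\bar y|\leq L^{4/5}$. We put $G(D')=\sum_{\ell\in D'}(u_\ell+\log\theta)$.
\item A set $D''$ of rounds with $u_*\leq u_\ell\leq u_*+1$, whose size is
\[
j=\Big\lceil\frac{y+\varepsilon'\sqrt L-G(D')}{u_*-5\log L}\Big\rceil .
\]
\end{itemize}
Here $1\leq j\leq5L^{2/5}$ and $|D|=\order(\sqrt L)$. Let $E_\mu$ be the event that the rounds before $n$ in which $\mu$ occurs form an admissible set.

\begin{lemma}\label{lem:count}
$\Pb(E_1)\geq x^{-2}\exp[-2\sqrt{Iy}-\varepsilon'\sqrt L-o(\sqrt L)]$.
\end{lemma}

\begin{pf}
Each $D$ has probability $(1-o(1))p^{-|D|}$. The sum over its first round gives a factor at least $ce^{-U}$. The sum over $D''$ gives a factor at least
\[
(ce^{-u_*}/j)^j\geq\exp[-y-\varepsilon'\sqrt L+G(D')-o(\sqrt L)].
\]
With the weights $w_\ell=\theta e^{\beta u_\ell}/\ell$ we have
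\[
p^{-|D'|}e^{G(D')}=\prod_{\ell\in D'}\frac\theta\ell\geq e^{-\beta\bar y-o(\sqrt L)}\prod_{\ell\in D'}w_\ell .
\]
The sum of the last product over the allowed $D'$ equals $\prod_\ell(1+w_\ell)$ times the probability that a certain random set is allowed. This set contains each round of the range independently, with probability $w_\ell/(1+w_\ell)$. Comparing sums with integrals, and using $\theta e^{\beta U}=1$, we find
\begin{eqnarray*}
\sum_\ell w_\ell&=&(1-\theta)/\beta+\order(u_*),\\
\sum_\ell w_\ell u_\ell&=&I/\beta^2-(\theta/2+o(1))u_*^2=\bar y-(\theta/2+o(1))L^{4/5}.
\end{eqnarray*}
The size of the random set has variance $\order(L^{1/2})$, and its sum of $u_\ell$ has variance $\order(L^{3/2})=o(L^{8/5})$. So it is allowed with probability $1-o(1)$.

Collecting factors, we obtain the claim from
\[
U+\beta\bar y-(1-\theta)/\beta=I/\beta+\beta\bar y=2\sqrt{I\bar y}\leq2\sqrt{Iy}.
\]
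\end{pf}

Say that $\mu$ {\em succeeds} if $E_\mu$ holds and, in some round $\ell<n$ with $\mu(\ell)=\mu$,
\be
|A(\ell)|\geq x\qquad{\rm and}\qquad S(\ell)-W_\mu(\ell)^2\leq L^2\ell .
\label{eq:success}
\ee

\begin{lemma}\label{lem:success}
Given $E_1$, pattern 1 succeeds with probability $1-o(1)$.
\end{lemma}

\begin{pf}
Since $\Pb(E_1)\geq N^{-2}$, the event $\good$ has conditional probability $1-o(1)$. Condition further on the admissible set $D$. With probability $1-o(1)$ the first bid of pattern 1 has modulus at least $\delta$. By Markov's inequality, with probability $1-o(1)$ also $\hat S(\ell)\leq L^2\ell$ for all $\ell\in D$.

For $\ell\in D'$ let $\chi_\ell$ be the indicator of the event in Lemma \ref{lem:lln}, and define the loss
\[
\Phi_\ell=2\varepsilon_N+\chi_\ell\big[C+\log(1+\hat S(\ell)/\ell)\big].
\]
By Cauchy-Schwarz, $\E^D\Phi_\ell=o(1)$ uniformly. Hence $\sum_{\ell\in D'}\Phi_\ell\leq\frac14\varepsilon'\sqrt L$ with probability $1-o(1)$.

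Assume all these events, and suppose that every bid of pattern 1 has modulus below $x\leq\rho\sqrt N$. By Lemma \ref{lem:step}(d), we then have $W_1^2\leq L^4\ell$ at each of its returns. So Lemma \ref{lem:step}(c) applies at each return. The pattern stays regular, and $W_1^2$ is multiplied by at least $e^{u_\ell}L^{-5}$.

If the pattern were not small at some $\ell\in D'$, it would have $W_1^2\geq pL^{-7}$ at its next return $\ell'$. This contradicts $W_1^2\leq L^4\ell'\leq L^4pe^{-u_*}$. It is therefore small throughout $D'$. At each $\ell\in D'$ the quantity $\log W_1^2$ increases by at least $u_\ell+\log\theta-\Phi_\ell$. This follows from Lemma \ref{lem:step}(b) if $\chi_\ell=0$, and from Lemma \ref{lem:step}(c) with $S\leq\hat S+\ell$ if $\chi_\ell=1$. Altogether
\[
\fl \log W_1(n)^2\geq2\log\delta+G(D')-\frac14\varepsilon'\sqrt L+j(u_*-5\log L)\geq y+\frac12\varepsilon'\sqrt L .
\]
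This contradicts $|W_1(n)|\leq|D|x$.
\end{pf}

\subsection{Completion of the Proof}

Put $\nu=p\,\Pb(E_1)$, and let ${\cal N}\leq H(x)$ be the number of patterns that succeed. By symmetry and Lemma \ref{lem:success}, $\E{\cal N}=(1-o(1))\nu$. As $\varepsilon'$ is arbitrary, Lemma \ref{lem:count} gives the lower bound in (i).

Two patterns occupy given sets $D_1,D_2$ with probability at most $p^{-|D_1|-|D_2|}$. Thus $\Pb(E_1\cap E_2)\leq(1+o(1))\Pb(E_1)^2$, and $\E{\cal N}^2\leq\nu+(1+o(1))\nu^2$. By Cauchy-Schwarz,
\be
(1-o(1))\frac\nu{1+\nu}\leq\Pb({\cal N}\geq1)\leq\Pb(A_{\max}\geq x)\leq\E H(x).
\label{eq:sandwich}
\ee
The choice $x=\rho\sqrt N$ gives (ii). For $x=\sqrt N\exp(-s\sqrt L)$, the right-hand side tends to zero if $0<s<\sqrt I$. If $s>\sqrt I$ and $\varepsilon'$ is small, then $\nu\to\infty$. This gives (iii).\hfill$\square$

\section{Consequences at Macroscopic Times}

Define the jump moments
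\[
M_r(\ell)=\frac pN\sum_i\E|q_i(\ell+1)-q_i(\ell)|^r .
\]
For even $r$ this is, up to the factor $2/(\rate\,r!)$, the Kramers-Moyal coefficient of order $r$ for a single trader, averaged over traders and over all randomness. We write $\varpi_N$ for any quantity of the form (\ref{eq:varpi}).

\begin{theorem}\label{th:macro}
In the setting of Theorem \ref{th:main}, with $\rate$ fixed, there is a constant $\tau_0>0$ such that the following hold for each fixed $r>2$.
\begin{itemize}
\item[(i)] $p^{-1}\sum_{\ell<n}M_r(\ell)=\varpi_N$.
\item[(ii)] Uniformly for $n\leq\ell\leq\tau_0p$, we have $M_r(\ell)\geq\varpi_N$ and
\[
N^{r/2-1}\varpi_N\leq\E|A(\ell)|^r\leq CN^{r/2-1}.
\]
\item[(iii)] Uniformly for $n\leq\ell\leq\tau_0p$, the measured volatility $\ell^{-1}\sum_{m<\ell}A(m)^2$ and the mean square score $N^{-1}\sum_iq_i(\ell)^2$ both have variance at least $\varpi_N$.
\end{itemize}
\end{theorem}

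\begin{pf}
We have $M_r(\ell)=p\rate^rN^{-r/2}\E[f_{\mu(\ell)}|A(\ell)|^r]$, where $f_\mu$ is the fraction of non-zero entries of $\xi^\mu$. On $\good$ all $f_\mu\geq\frac13$, so Theorem \ref{th:main}(ii) gives the lower bound in (i).

For the upper bound, the bids below $N^{1/4}$ contribute $\order(N^{-(r-2)/4})$, by (\ref{eq:second}). The complement of $\good$ is negligible, since $|A|\leq\sqrt N$. On $\good$, the bids in a range $[x,2x)$ with $N^{1/4}\leq x\leq\rho\sqrt N$ contribute at most
\[
\fl CL\,x^rN^{-r/2}\,\E H(x)\leq\exp\big[-(r/2-1)(L-y)-2\sqrt{Iy}+o(\sqrt L)\big]\leq\varpi_N ,
\]
where we used $\sqrt L-\sqrt y\leq(L-y)/\sqrt L$. There are $\order(L)$ such ranges, and the bids above $\rho\sqrt N$ contribute at most $CL\,\E H(\rho\sqrt N)$. This proves (i).

The upper bound in (ii) follows from $|A|\leq\sqrt N$ and (\ref{eq:second}). For the lower bounds, let $\sigma$ be the first round at whose start some pattern $\mu$ has $|W_\mu|\geq\frac12\rho\sqrt N$ and $S-W_\mu^2\leq L^2n$. If (\ref{eq:success}) holds with $x=\rho\sqrt N$, this condition is met just before or just after that round. So $\Pb(\sigma\leq n)\geq\varpi_N$ by (\ref{eq:sandwich}). The bound persists when we restrict to tables with $\Lambda\leq C$, all $f_\mu\geq\frac13$ and all $|\Omega^\mu|\leq L$.

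Condition on such tables and on the play before $\sigma\leq n$. By (\ref{eq:displacement}), with probability at least $\frac12$ we have $|W(\ell)-W(\sigma)|^2\leq C\tau_0N$. In that case
\[
\sum_i\Big(q_i(\ell)+\frac{\rate W_\mu(\sigma)}{\sqrt N}\,\xi_i^\mu\Big)^2\leq C\rate^2\tau_0N .
\]
For small $\tau_0$, all but $N/12$ of the brackets are then below $\rate\rho/4$ in modulus. Each of the remaining agents with $\xi_i^\mu\neq0$ has $|q_i|\geq\rate\rho/4$ and $s_i\xi_i^\mu=-\sgn[W_\mu(\sigma)]$. Therefore
\be
\Big|\sum_i\xi_i^\mu s_i(\ell)\Big|\geq\frac N6,\qquad\frac1N\sum_iq_i(\ell)^2\geq\frac{\rate^2\rho^2}{64}.
\label{eq:herd}
\ee
With probability $1/p$ round $\ell$ presents $\mu$. The noise average of the bid then has modulus at least $\lambda\sqrt N/6-L$. Jensen's inequality gives both lower bounds in (ii).

By (\ref{eq:displacement}) with $\sigma=0$, for small $\tau_0$ the mean square score is below $\rate^2\rho^2/128$ with probability at least $\frac12$. By (\ref{eq:herd}) it is at least twice that value with probability at least $\varpi_N$. This bounds its variance. The measured volatility has mean at most $C$. After a crash it is at least $\rho^2/(\alpha\tau_0)$, which exceeds $C+1$ for small $\tau_0$. This completes (iii).
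\end{pf}

\section{Relation Between the Present Results and Previous Work}

\subsection{The Kramers-Moyal Expansion and the Dynamical Solution}

The estimate $\order(N^{1-r/2})$ in section 3.3 of \cite{CH} treats the moments of the bid as being of order one. Theorem \ref{th:macro} shows that for the tabula rasa start this is correct at $r=2$ and at no higher order. Integrated over the first $n$ rounds, the absolute jump moments of all orders $r>2$ have the {\em same} size (\ref{eq:varpi}). They do vanish for $N\to\infty$, in agreement with the Fokker-Planck limit, but they are not ordered by powers of $1/N$.

Our results do not contradict the limiting equations of \cite{CH}. They show that the closure at second moments is as far as one can go, since the higher even moments of the bid have no finite limit at small macroscopic times. Moreover, the variance of an observable bounds from below the mean-square error of any deterministic prediction for it. By Theorem \ref{th:macro}(iii), no deterministic theory, with or without finite-size corrections, can predict the measured volatility or the mean square score at these times with mean-square error $\order(N^{-c})$. The bounds in (ii) and (iii) are uniform in $\ell$, so they also hold with the Poisson-distributed round durations of \cite{CH}, for fixed $0<t<\rate\tau_0/2$.

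\subsection{Large Fluctuations in Related Models}

Fat tails are known in grand-canonical MGs and in MGs with evolving capital, near their phase transitions \cite{GMZ}. For on-line grand-canonical games it has been observed that large price changes are tied to individual patterns \cite{CDMP}. Marsili and Challet \cite{MC} reported pronounced finite-size effects in the stationary volatility at large learning rates and small $\alpha$. The effect found here is a transient one, and needs neither a modified game nor a critical point.

That products of random multipliers create heavy tails is classical \cite{Kesten}, and the idea has been applied to stochastic gradient descent in \cite{GSZ}. In the present case the multiplier diverges at the origin of time, and its strength $\theta$ is set by the bids themselves. This yields the tail exponent 2 for every $\alpha$, with $\alpha$ entering only through the correction in Theorem \ref{th:main}(i).

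\subsection{Rigorous Methods}

Fan and Wang \cite{FW} have proved a Poisson-driven dynamical mean-field limit, similar in structure to that of \cite{CH}, for multi-pass stochastic gradient descent. They and Nishiyama and Imaizumi \cite{NI} also treat its diffusion approximation. The theorem of \cite{FW} assumes update functions with bounded derivatives, which excludes the diverging gain found here, and individual samples are controlled there by a leave-one-out argument. Proposition \ref{prop:response} takes the place of that argument for the sign rule. Its replacement of a local variable by conditional averages over growing windows is in the spirit of the multiscale argument of Gon\c{c}alves and Jara \cite{GJ} for interacting particle systems.

\section{Discussion}

We have determined, with the exact constant in the exponent, the probability of an early crash and the typical size of the largest early bid in the tabula rasa on-line MG. The scale that emerges is $\exp(-{\rm const}\sqrt{\log N})$. It bounds from below the higher even Kramers-Moyal terms and the run-to-run fluctuations at small macroscopic times. Theorem \ref{th:main}(iii) shows that the large moments are not due to rare runs alone. For any fixed $\tau>0$ and $r>2$, the time average of $|A|^r$ over the first $\tau p$ rounds is at least $N^{r/2-1-o(1)}$ with probability tending to one.

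The results have the following limits. The lower bounds of Theorem \ref{th:main} extend at once to any longer period, but the matching upper bounds are proved only up to round $p/(\log N)^{16}$. We expect them to hold up to any fixed macroscopic time; a proof along our lines would require removing the logarithms from Proposition \ref{prop:response}. We have not optimised the exponent 16, and the statements are asymptotic rather than predictions for the sizes used in simulations. Finally, we make no claim about the stationary state, about biased initial scores, or about additive noise of fixed strength.

\end{document}
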